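\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Estimating the range of a multivariate exponential process under fixed domain asymptotics: examples and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The range of a bivariate Gaussian process with separable exponential covariance cannot be estimated consistently on a bounded interval. We ask whether this remains true for the nonseparable $p$-variate Mat\'ern model with a common, known smoothness, in dimension at most three. It does for $p=2$, even on the boundary of the validity region. For $p=3$ and every smoothness, we give a model on this boundary whose law is orthogonal to that of every other trivariate model with the same smoothness. We then consider exponential models observed on a grid of mesh $1/n$ in $[0,1]$. Any three Ornstein--Uhlenbeck processes with distinct ranges can be coupled so that the three ranges are estimated at rate $n$. For a common shift of the squared decay parameters, everything else being known, the best exponent $r(p)$ of the rate over all $p$-variate models satisfies $r(2)=0$, $r(3)=1$ and $2p-22\le r(p)\le 2p-3$ for $p\ge59$.
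\end{abstract}

\section{Introduction}

The covariance of a Gaussian process is often fitted to a single realization, sampled densely in a bounded region of $\R^d$. In this fixed domain framework, two parameter values can be told apart only if their Gaussian measures are orthogonal. A parameter whose distinct values always give orthogonal measures is called microergodic \cite{IR,Stein}.

The univariate situation is well understood. For the covariance $\sigma^2e^{-\theta|h|}$ on an interval, the product $\sigma^2\theta$ is estimated at rate $\sqrt n$, while neither factor can be estimated consistently \cite{Ying}. For the Mat\'ern covariance with smoothness $\nu$ and $d\le3$, the role of this product is played by $\sigma^2\theta^{2\nu}$ \cite{Zhang}. The range becomes microergodic only when $d\ge4$ \cite{Anderes,BK,Pillai}. A general criterion for scalar fields with power-law spectra is given in \cite{Castruccio}.

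The known multivariate results follow the same pattern. Velandia, Bachoc, Bevilacqua, Gendre and Loubes \cite{V} treat the bivariate separable exponential model on $[0,1]$. They show that only $\sigma_1^2\theta$, $\sigma_2^2\theta$ and the colocated correlation are microergodic, and that maximum likelihood estimates them at rate $\sqrt n$. They conclude by proposing the study of the nonseparable Mat\'ern model of \cite{GKS}, in which each entry has its own decay parameter $\theta_{ij}$. For this model, with two components and $d\le3$, Bachoc et al.\ \cite{B} extend \cite{ZC} and prove that matching the univariate microergodic parameters entry by entry gives equivalent measures. They assume a strict validity inequality, which keeps the spectral density matrix uniformly well conditioned. These results suggest that further Mat\'ern components cannot make a range estimable.

We show that they can, and we determine how many are needed. The smoothness is common to all entries and known throughout.
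\begin{itemize}
\item For $d\le3$, two components never suffice, even at the maximal admissible correlation (Theorem~\ref{thm:two}).
\item With three components, for every $\nu$ and $d$, there is a model whose law is orthogonal to that of every other trivariate model (Theorem~\ref{thm:three}).
\item In the exponential case on a regular grid of $[0,1]$, we give a trivariate family with six free parameters, in which the variances are estimated at rate $\sqrt n$ and the ranges at rate $n$ (Theorem~\ref{thm:clt}).
\item On the same grid, consider the direction of the parameter space that is not identifiable in \cite{V}. Along it, the rate $n$ is the best possible with three components. With $p$ components the best exponent is $2p-O(1)$ (Theorem~\ref{thm:rate}).
\end{itemize}
All the examples lie on the boundary of the validity region. Theorem~\ref{thm:two} shows that this is unavoidable for $d\le3$.

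The examples rest on an exact or approximate differential relation between the components. The statistical value of such relations is known. They give fast rates for degenerate diffusions \cite{GY}, and they are used to identify low rank processes \cite{CPL}. Integrating them against test functions is the modulating function method \cite{Shinbrot}. Our contribution is to realize them when every entry of the covariance is a single Mat\'ern or exponential function, and to bound the information that they can carry.

Section~\ref{sec:eq} deals with equivalence and orthogonality. Section~\ref{sec:clt} gives the trivariate estimator and its asymptotic distribution, and Section~\ref{sec:rate} the optimal rates. Open questions are collected in Section~\ref{sec:end}. The technical lemmas, among which Lemma~\ref{lem:info} is the main one, are proved in the appendix.

\section{Equivalence of Gaussian measures}\label{sec:eq}

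We begin with some notation. The letter $C$ denotes positive constants that may change from line to line, and $\preceq$ is the order of symmetric matrices or operators. For a measure or a function $\mu$ we put $\hat\mu(\omega)=\int e^{i\omega\cdot s}\mu(ds)$.

Fix $\nu>0$, and let $T=[0,1]^d$ and $\alpha=\nu+d/2$. We consider a zero-mean Gaussian process $Z=(Z_1,\dots,Z_p)^\top$ with
\[
\operatorname{Cov}(Z_i(s),Z_j(s+h))=\sigma_i\sigma_j\rho_{ij}\,\frac{2^{1-\nu}}{\Gamma(\nu)}(\theta_{ij}|h|)^\nu\mathcal K_\nu(\theta_{ij}|h|),
\]
where $\rho_{ii}=1$, $\sigma_i>0$, $\theta_{ij}>0$, and the arrays $\rho$ and $\theta$ are symmetric. We use the parameter $\psi=(m,a)$ given by
\[
m_{ij}=\sigma_i\sigma_j\rho_{ij}\theta_{ij}^{2\nu},\qquad a_{ij}=\theta_{ij}^2 .
\]
The spectral density is $F(|\omega|^2)$ times a constant depending only on $\nu$ and $d$, where
\[
F(t)=\left[\frac{m_{ij}}{(a_{ij}+t)^{\alpha}}\right]_{1\le i,j\le p}.
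\]
The parameter is \emph{valid} if $F(t)\succeq0$ for all $t\ge0$. In that case $P_\psi$ denotes the law of $Z$ on $T$. The exponential model is the case $d=1$, $\nu=1/2$. There $\alpha=1$ and the constant is $1/\pi$.

For $c\ge0$, let $\psi_c$ be obtained from $\psi$ by adding $c$ to every $a_{ij}$ and keeping $m$ fixed. It is valid, since it corresponds to $F_c(t)=F(t+c)$. Every marginal variance and every range varies with $c$. In the separable model of \cite{V}, the curves $c\mapsto\psi_c$ run along the equivalence classes.

We use the Feldman--H\'ajek theorem in the following form \cite{IR}. Let $q_0$ and $q_1$ be the variances of finite linear combinations of the observations under two centered Gaussian measures. The measures are equivalent if $q_0\asymp q_1$ and $q_1-q_0$ is the quadratic form of a Hilbert--Schmidt operator on the completion for $q_0$. Otherwise they are orthogonal.

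The first lemma allows us to ignore degeneracies of $F$ at bounded frequencies.

\begin{lem}\label{lem:low}
For $R,\gamma>0$ there is a constant $C$ such that every finite signed measure $\mu$ on $T$ satisfies
\[
\int_{|\omega|\le R}|\hat\mu|^2d\omega\le C\int_{|\omega|>R}|\hat\mu|^2(1+|\omega|^2)^{-\gamma}d\omega .
\]
\end{lem}

\begin{thm}\label{thm:two}
Let $d\le3$ and let $\psi$ be valid. If $p\le2$, or if $m$ is nonsingular, then $P_{\psi_c}$ and $P_\psi$ are equivalent for all $c\ge0$.
\end{thm}

Thus no estimator of a range or of a marginal variance is consistent at two points of such a curve, whatever the design. In the strictly valid bivariate case the theorem is contained in \cite{B}. The new point is the boundary.

\begin{proof}
The case $p=1$ is the theorem of \cite{Zhang}. For $p\ge2$, we first find a constant linear change of the components and exponents $\gamma_i\ge\alpha$ such that, with $D(t)=\diag((1+t)^{-\gamma_i})$,
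\begin{equation}\label{eq:H}
D^{-1/2}FD^{-1/2}\longrightarrow H\succ0\qquad(t\to\infty).
\end{equation}
If $m$ is nonsingular, take $\gamma_i=\alpha$ and $H=m$.

If $p=2$ and $m$ is singular, multiply the components by constants so that all $m_{ij}=1$. Then pass to $(Z_1,Z_2-Z_1)$, and put $\kappa=2a_{12}-a_{11}-a_{22}$ and $b=a_{12}-a_{11}$. The new off-diagonal entry is $-\alpha bt^{-\alpha-1}+O(t^{-\alpha-2})$. The second diagonal entry is $\alpha\kappa t^{-\alpha-1}+O(t^{-\alpha-2})$, so $\kappa\ge0$. There are three cases.
\begin{itemize}
\item If $\kappa>0$, take $(\gamma_1,\gamma_2)=(\alpha,\alpha+1)$ and $H=\diag(1,\alpha\kappa)$.
\item If $\kappa=0$ and $b\ne0$, the second diagonal entry is asymptotic to $\alpha(\alpha+1)b^2t^{-\alpha-2}$. Take $(\gamma_1,\gamma_2)=(\alpha,\alpha+2)$. Then $H_{11}=1$ and $\det H=\alpha b^2>0$.
\item If $\kappa=b=0$, then $Z_2=Z_1$ for all $c$, and we are back to $p=1$.
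\end{itemize}

For large $t$, each entry of $F$ is $t^{-\alpha}$ times a convergent series in $1/t$. Replacing $t$ by $t+c$ changes it by $O(1/t)$ times its leading term. Hence \eqref{eq:H} also holds for $F_c$, and $\pm(F_c-F)\preceq CD/(1+t)$ for all $t\ge0$.

For a finitely supported $\R^p$-valued measure $\mu$ on $T$, and with $t=|\omega|^2$, let
\[
q_c=\int\hat\mu^*F_c\hat\mu\,d\omega,\qquad q=\int\hat\mu^*D\hat\mu\,d\omega,\qquad q'=\int\frac{\hat\mu^*D\hat\mu}{1+t}\,d\omega .
\]
By \eqref{eq:H} and Lemma~\ref{lem:low} we have $q_c\asymp q\asymp q_0$. Moreover $|q_c-q_0|\le Cq'$.

By \cite{Zhang}, the scalar spectral densities $(1+t)^{-\gamma_i}$ and $(2+t)^{-\gamma_i}$ give equivalent measures on $T$. Their difference is comparable to $(1+t)^{-\gamma_i-1}$. A nonnegative operator dominated by a Hilbert--Schmidt operator is Hilbert--Schmidt, so $q'$ is Hilbert--Schmidt relative to $q$. The same then holds for $q_c-q_0+Cq'$, which lies between $0$ and $2Cq'$, and hence for $q_c-q_0$. The Feldman--H\'ajek theorem concludes the proof.
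\end{proof}

To prove orthogonality we need a necessary condition for equivalence. It is obtained from localized Fourier coefficients, as in \cite{Castruccio,Pillai}.

\begin{lem}\label{lem:nec}
Let $\psi$ and $\tilde\psi$ be valid, with matrices $F$ and $\tilde F$, and suppose that $P_\psi$ and $P_{\tilde\psi}$ are equivalent. If $x(t)$ is a vector of real polynomials with $x^\top Fx\not\equiv0$, then $x^\top\tilde Fx/x^\top Fx\to1$ as $t\to\infty$.
\end{lem}

Our trivariate examples have $m_{12}=0$. In that case, for $x\in\mathbb C^3$,
\begin{equation}\label{eq:square}
x^*Fx=\sum_{j=1}^2F_{jj}|x_j+h_jx_3|^2+S|x_3|^2,\qquad h_j=\frac{F_{j3}}{F_{jj}},\quad S=F_{33}-\sum_{j=1}^2\frac{F_{j3}^2}{F_{jj}} .
\end{equation}
The idea is to make $S$ so small that the second order terms of $h_1$ and $h_2$ become visible.

\begin{thm}\label{thm:three}
Let $d\ge1$, $\nu>0$ and $\lambda=\sqrt{(1+\alpha)/2}$. Define $\psi$ by
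\[
m=\begin{pmatrix}1&0&2^{-1/2}\\0&1&2^{-1/2}\\2^{-1/2}&2^{-1/2}&1\end{pmatrix},\qquad
a=\begin{pmatrix}a_0+1+2\lambda&a_0&a_0+1+\lambda\\a_0&a_0-1-2\lambda&a_0-1-\lambda\\a_0+1+\lambda&a_0-1-\lambda&a_0\end{pmatrix}.
\]
If $a_0$ is large enough, then $F(t)$ is positive definite for all $t\ge0$. Moreover $P_\psi$ is orthogonal to $P_{\tilde\psi}$ for every valid trivariate $\tilde\psi$ with the same $\nu$ and a different covariance function.
\end{thm}

In particular the laws $P_{\psi_c}$, $c\ge0$, are pairwise orthogonal. For $d\le3$, they all become equivalent as soon as any one of the three components is discarded.

\begin{proof}
With $u=1/(a_0+t)$ we have
\[
S=u^\alpha\left(1-\frac{g(u)+g(-u)}2\right),\qquad g(u)=\left(\frac{1+(1+2\lambda)u}{(1+(1+\lambda)u)^2}\right)^\alpha .
\]
Let $\pi_k=(1+2\lambda)^k-2(1+\lambda)^k$, so that $\log g(u)=\alpha\sum_{k\ge1}(-1)^{k-1}\pi_ku^k/k$. Since $\lambda^2>1/2$,
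\[
\pi_1=-1,\quad\pi_2=\alpha,\quad\pi_3=6\lambda^3+6\lambda^2-1>0,\quad\pi_4=14\lambda^4+24\lambda^3+12\lambda^2-1>0 .
\]
The coefficient of $u^2$ in $g$ is $(\alpha^2\pi_1^2-\alpha\pi_2)/2=0$. The coefficient of $u^4$ is $-K$, where
\[
K=\frac{\alpha^4}{12}+\frac{\alpha^2\pi_3}3+\frac{\alpha\pi_4}4>0 .
\]
Thus $S=Ku^{\alpha+4}(1+O(u^2))$. For large $a_0$ this is positive for all $t\ge0$, and $F(t)\succ0$ by \eqref{eq:square}.

Suppose now that $P_{\tilde\psi}$ is equivalent to $P_\psi$. Lemma~\ref{lem:nec} gives $x^\top\tilde mx=x^\top mx$ for all constant $x$ with $x^\top mx>0$. Hence $\tilde m=m$, and \eqref{eq:square} also applies to $\tilde F$.

Fix $\tau_1,\tau_2\in\R$ and take $x_3=t^2$. For $j=1,2$, let $x_j$ be $\tau_j$ minus the polynomial part of the expansion of $t^2h_j(t)$ at infinity. Then $x_j+h_jx_3\to\tau_j$, and so $t^\alpha x^\top Fx\to\tau_1^2+\tau_2^2+K$. By Lemma~\ref{lem:nec},
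\[
\sum_{j=1}^2t^\alpha\tilde F_{jj}\left(\tau_j+t^2(\tilde h_j-h_j)+o(1)\right)^2+t^{\alpha+4}\tilde S\longrightarrow\tau_1^2+\tau_2^2+K .
\]
The three terms on the left are nonnegative, hence bounded, and $t^\alpha\tilde F_{jj}\to1$. The functions $t^2(\tilde h_j-h_j)$ and $t^{\alpha+4}\tilde S$ have expansions in integer powers of $1/t$, so they have finite limits $\delta_j$ and $\tilde K$. We obtain $\sum_j(\tau_j+\delta_j)^2+\tilde K=\sum_j\tau_j^2+K$ for all $\tau_1,\tau_2$. Therefore $\delta_1=\delta_2=0$.

Now
\[
\log(\sqrt2\,h_j)=\alpha\,\frac{a_{jj}-a_{j3}}t-\alpha\,\frac{a_{jj}^2-a_{j3}^2}{2t^2}+O(t^{-3}),
\]
and both coefficients are the same for $\tilde h_j$. Since $a_{jj}-a_{j3}=\pm\lambda\ne0$, they determine $a_{jj}$ and $a_{j3}$. Thus $\tilde a_{jj}=a_{jj}$ and $\tilde a_{j3}=a_{j3}$ for $j=1,2$. Finally $\tilde F_{33}-F_{33}=\tilde S-S=O(t^{-\alpha-4})$, which forces $\tilde a_{33}=a_{33}$. Hence $\tilde F=F$.
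\end{proof}

\section{Consistency and asymptotic distribution}\label{sec:clt}

From now on the model is exponential, and $Z$ is observed at $0,1/n,\dots,1$. A test function is a real element of $C_c^\infty(0,1)$. For a scalar process $X$ and a test function $\phi$, we write
\[
X[\phi]=\int_0^1X(s)\phi(s)\,ds,\qquad X[\phi]_n=\frac1n\sum_{k=0}^nX(k/n)\phi(k/n).
\]

\begin{lem}\label{lem:riemann}
\begin{enumerate}
\item[(i)] If $X$ is centered and stationary, with spectral density at most $C(1+\omega^2)^{-\kappa}$ for some $\kappa\ge1$, then $X[\phi]_n-X[\phi]=O_p(n^{-\kappa})$.
\item[(ii)] For a valid exponential model, let $\varepsilon_{i,n}[\phi]=n(Z_i[\phi]_n-Z_i[\phi])$. For all test functions $\phi$ and $\chi$,
\[
\operatorname{Cov}(\varepsilon_{i,n}[\phi],\varepsilon_{j,n}[\chi])\to\frac{m_{ij}}6\int\phi\chi,\qquad
\operatorname{Cov}(\varepsilon_{i,n}[\phi],Z_j[\chi])\to0 .
\]
\end{enumerate}
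\end{lem}

Take any three Ornstein--Uhlenbeck covariances $\sigma_i^2e^{-\theta_i|h|}$ with distinct decay parameters, labelled so that $\theta_1<\theta_3<\theta_2$. Put $a_i=\theta_i^2$ and $m_i=\sigma_i^2\theta_i$. Let $w_1,w_2>0$ be defined by $w_1+w_2=1$ and $w_1a_1+w_2a_2=a_3$. We couple the three processes by
\begin{equation}\label{eq:star}
\rho_{12}=0,\qquad\theta_{13}=\theta_{23}=\theta_3,\qquad\rho_{j3}=\sqrt{w_j\theta_j/\theta_3}\quad(j=1,2).
\end{equation}
Then $m_{j3}=\sqrt{w_jm_jm_3}$. With $\beta_j=\sqrt{w_jm_3/m_j}$, the quantities in \eqref{eq:square} are
\[
h_j=\beta_j\frac{a_j+t}{a_3+t},\qquad S=\frac{m_3}{a_3+t}-\sum_{j=1}^2\frac{w_jm_3(a_j+t)}{(a_3+t)^2}=0 .
\]
The model is therefore valid. Moreover $x^\top Fx=0$ for $x=(-\beta_1(a_1+t),-\beta_2(a_2+t),a_3+t)^\top$. Hence, for each test function $\phi$, almost surely
\begin{equation}\label{eq:ode}
Z_3[\phi''-a_3\phi]=\beta_1Z_1[\phi''-a_1\phi]+\beta_2Z_2[\phi''-a_2\phi].
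\end{equation}

Fix test functions $\phi_1,\dots,\phi_5$ with disjoint supports and $\int\phi_l^2=1$. Let $\mathbf b=(Z_3[\phi_l''])_{l\le5}$, and let $\mathbf A$ be the $5\times5$ matrix with rows
\[
\left(Z_3[\phi_l],\ Z_1[\phi_l''],\ Z_2[\phi_l''],\ -Z_1[\phi_l],\ -Z_2[\phi_l]\right).
\]
By \eqref{eq:ode}, $\mathbf A\eta=\mathbf b$ with $\eta=(a_3,\beta_1,\beta_2,\beta_1a_1,\beta_2a_2)^\top$. Define $\mathbf A_n$ and $\mathbf b_n$ in the same way from the Riemann sums. Set $\hat\eta=\mathbf A_n^{-1}\mathbf b_n$ when $\mathbf A_n$ is invertible, and define it arbitrarily otherwise. Our estimators are
\[
(\hat\theta_1,\hat\theta_2,\hat\theta_3)=\left(\left|\frac{\hat\eta_4}{\hat\eta_2}\right|^{1/2},\left|\frac{\hat\eta_5}{\hat\eta_3}\right|^{1/2},|\hat\eta_1|^{1/2}\right),\qquad
\hat\sigma_i^2=\frac1{2\hat\theta_i}\sum_{k=1}^n\left(Z_i(\tfrac kn)-Z_i(\tfrac{k-1}n)\right)^2 .
\]
They use no knowledge of the six parameters.

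\begin{thm}\label{thm:clt}
Under \eqref{eq:star}, the matrix $\mathbf A$ is almost surely invertible, and
\[
n(\hat\eta-\eta)\stackrel{\mathcal D}{\longrightarrow}\mathbf A^{-1}\xi,\qquad\xi\sim\mathcal N\left(0,\frac{m_3(a_3-a_1)(a_2-a_3)}6\,I_5\right),
\]
with $\xi$ independent of $\mathbf A$. Consequently $n(\hat\theta_i-\theta_i)_{i\le3}$ has a centered mixed normal limit, and for each $i$,
\[
\sqrt n(\hat\sigma_i^2-\sigma_i^2)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,2\sigma_i^4).
\]
\end{thm}

\begin{proof}
We first show that the 25 entries of $\mathbf A$ have a nondegenerate Gaussian law, which implies invertibility. A linear combination of them has the form $\sum_iZ_i[\chi_i]$, where
\[
\chi_3=\sum_lu_l\phi_l,\qquad\chi_j=\sum_l(u_{jl}\phi_l+u'_{jl}\phi_l'')\quad(j=1,2).
\]
If its variance is zero, then \eqref{eq:square} gives $\hat\chi_j+h_j(\omega^2)\hat\chi_3=0$. Equivalently,
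\[
a_3\chi_j-\chi_j''+\beta_j(a_j\chi_3-\chi_3'')=0 .
\]
As the supports are disjoint, this holds for each $l$ separately. Taking Fourier transforms again, we obtain the polynomial identities
\[
(a_3+t)(u_{jl}-u'_{jl}t)+\beta_j(a_j+t)u_l=0 .
\]
The value $t=-a_3$ gives $u_l=0$, and then $u_{jl}=u'_{jl}=0$.

Next let $v=(-\beta_1,-\beta_2,1)^\top$, so that $mv=0$. Let $\Phi_l$ be the vector function with components $\Phi_{l,i}=v_i(\phi_l''-a_i\phi_l)$. By \eqref{eq:ode},
\[
n(\mathbf b_n-\mathbf A_n\eta)_l=\sum_{i=1}^3\varepsilon_{i,n}[\Phi_{l,i}].
\]
This vector is jointly Gaussian with $\mathbf A$. By Lemma~\ref{lem:riemann} it is asymptotically independent of $\mathbf A$, with limiting covariances $\frac16\int\Phi_l^\top m\Phi_{l'}$. Since
\[
\Phi_l=(\phi_l''-a_3\phi_l)\,v+\phi_l\,(\beta_1(a_1-a_3),\beta_2(a_2-a_3),0)^\top,
\]
these covariances vanish for $l\ne l'$. For $l=l'$ they equal
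\[
\frac{m_3}6\sum_{j=1}^2w_j(a_j-a_3)^2=\frac{m_3(a_3-a_1)(a_2-a_3)}6 .
\]
The first limit follows, because $\mathbf A_n\to\mathbf A$ in probability and $\hat\eta-\eta=\mathbf A_n^{-1}(\mathbf b_n-\mathbf A_n\eta)$. The delta method gives the statement on the $\hat\theta_i$.

Finally, $Z_i$ is an Ornstein--Uhlenbeck process with diffusion coefficient $\sqrt{2m_i}$. The classical central limit theorem for its quadratic variation gives $\sqrt n(\hat\sigma_i^2\hat\theta_i-m_i)\to\mathcal N(0,2m_i^2)$. The last claim follows since $\hat\theta_i-\theta_i=O_p(1/n)$.
\end{proof}

\section{Optimal rates}\label{sec:rate}

We now ask how fast the position on a curve $c\mapsto\psi_c$ can be estimated. Call $r\ge0$ \emph{attainable} with $p$ components if there are a valid $p$-variate exponential parameter $\psi$, a compact interval $J\subset(0,\infty)$ of positive length and estimators $\hat c_n$ such that
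\[
n^r(\hat c_n-c)=O_p(1)\quad\text{under }P_{\psi_c},\text{ for each }c\in J .
\]
The estimators may depend on $\psi$. Let $r(p)$ be the supremum of the attainable exponents.

Along the curve, estimating $c$ is the same as estimating any one range or marginal variance. An upper bound on $r(p)$ therefore limits the rates for these parameters in every model that contains a segment of such a curve.

\begin{thm}\label{thm:rate}
We have $r(1)=r(2)=0$ and $r(3)=1$. Moreover
\[
r(p)\le2p-3\quad(p\ge2),\qquad r(p)\ge2p-22\quad(p\ge59).
\]
\end{thm}

The upper bounds come from the following lemma. It allows $F$ to be singular at some or all frequencies.

\begin{lem}\label{lem:info}
Let $\psi$ be a valid exponential parameter with $p\ge2$, and let $J\subset(0,\infty)$ be a compact interval. For large $n$, the Fisher information $I_n(c)$ of the observations under $\psi_c$ satisfies $\sup_JI_n\le Cn^{4p-6}$. If $p=3$, then $\sup_JI_n\le Cn^2$.
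\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Theorem~\ref{thm:two} gives $r(1)=r(2)=0$. The family \eqref{eq:star} is stable under $\psi\mapsto\psi_c$, so Theorem~\ref{thm:clt} gives $r(3)\ge1$.

\medskip\noindent\emph{Upper bounds.} Suppose that $\sup_JI_n\le Cn^{2\kappa}$. The total variation distance between the laws of the observations at $c,c'\in J$ is then at most $Cn^\kappa|c-c'|$. Assume that some $r>\kappa$ is attained on $J$. Put $\delta_n=n^{-(r+\kappa)/2}$ and $p_n(c)=P_{\psi_c}(|\hat c_n-c|\ge\delta_n/2)$. Then $p_n\to0$ pointwise on $J$, while
\[
p_n(c)+p_n(c+\delta_n)\ge1-Cn^\kappa\delta_n\qquad\text{whenever }c,\,c+\delta_n\in J .
\]
The right side tends to $1$, so integration in $c$ contradicts dominated convergence. Lemma~\ref{lem:info} now gives $r(p)\le2p-3$ and $r(3)\le1$.

\medskip
It remains to construct the example for $p\ge59$. Let $N=p-6\ge53$. We look for two very smooth linear combinations of the components that satisfy an exact differential relation. The difficulty is that each entry of $F$ may have only one pole.

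\medskip\noindent\emph{Step 1: the poles.} Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$. Let $Q(z)=z^5$ if $N$ is even, and $Q(z)=z^6+1$ if $N$ is odd. Put $\Pi_\pm=\mathsf T_N\mp\epsilon Q$, so that $\Pi_-(z)=(-1)^N\Pi_+(-z)$.

For small $\epsilon>0$, the polynomial $\Pi_+$ has $N$ simple roots $z_1,\dots,z_N$ in $(-1,1)$, and the roots of $\Pi_-$ are the $-z_j$. Since $\mathsf T_N$ and $Q$ have no common root, neither do $\Pi_+$ and $\Pi_-$. Hence the numbers $z_j^2$ are distinct.

Let $y(z)=(1,z^2)^\top$. Let $Y$ be the $p\times2$ matrix with successive rows
\[
(1,0),\ (0,1),\ (1,0),\ (0,1),\ (1,0),\ (0,1),\ y(z_1)^\top,\dots,y(z_N)^\top .
\]
Two consecutive rows are always linearly independent, and so are any two of the last $N$ rows. Write $e_j$ for the basis vector of $\R^p$ in position $6+j$, where $j\in\{1,\dots,N\}$ is read modulo $N$. Let $\iota_+,\iota_-:\R^2\to\R^p$ be the embeddings in positions $(1,2)$ and $(3,4)$ respectively. Thus $Y^\top\iota_\pm=I_2$.

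\medskip\noindent\emph{Step 2: residues with disjoint supports.} Fix $j$ and a sign, and put $w=\iota_\pm y(z_j)$. Let $b$ and $b'$ be the vectors that satisfy $Y^\top b=Y^\top b'=y(z_j)$ and
\[
\begin{array}{lll}
b\in\operatorname{span}(e_{j-3},e_{j-4}),&b'\in\operatorname{span}(e_{j+5},e_{j+7})&\text{for the sign }+,\\
b\in\operatorname{span}(e_{j-6},e_{j-12}),&b'\in\operatorname{span}(e_{j+13},e_{j+14})&\text{for the sign }-.
\end{array}
\]
With the notation $x\vee x'=xx'^\top+x'x^\top$, define
\[
R_j^\pm=w\vee e_j+\tfrac12\left(b\vee b'-e_j\vee b-e_j\vee b'\right).
\]
The map $Y^\top$ sends each of $w,e_j,b,b'$ to $y(z_j)$. For any two of these vectors we thus have $(x\vee x')Y=(x+x')y(z_j)^\top$. Therefore
\begin{equation}\label{eq:res}
R_j^\pm Y=\iota_\pm\,y(z_j)y(z_j)^\top .
\end{equation}

The term $w\vee e_j$ links position $6+j$ to positions $1,2$ or $3,4$, according to the sign. The other terms involve eight pairs among the last $N$ positions. The cyclic distances of these pairs are
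\[
3,4,5,7,8,9,10,11\quad\text{for }+,\qquad6,12,13,14,19,20,25,26\quad\text{for }-.
\]
These sixteen numbers are distinct and smaller than $N/2$, so a pair determines both the sign and $j$. Hence the $2N$ matrices $R_j^\pm$ have disjoint supports. They all vanish on the band $|i-i'|\le2$.

Now set
\[
G(z)=\sum_{j=1}^N\left(\frac{R_j^+}{\Pi_+'(z_j)(z-z_j)}-\frac{R_j^-}{\Pi_-'(-z_j)(z+z_j)}\right).
\]
The entries of $yy^\top$ are even polynomials of degree less than $N$. By \eqref{eq:res} and partial fractions,
\begin{equation}\label{eq:GY}
GY=gy^\top,\quad Y^\top g=fy,\qquad\text{where}\quad g=\frac{\iota_+y}{\Pi_+}-\frac{\iota_-y}{\Pi_-},\quad f=\frac{2\epsilon Q}{\Pi_+\Pi_-}.
\end{equation}
On $[2,\infty)$ we have $C^{-1}z^{5-2N}\le f\le Cz^{6-2N}$ and $|g|^2\le Cz^{4-2N}$. Consequently
\begin{equation}\label{eq:small}
\|G(z)\|+|g(z)|^2/f(z)\le C/z\qquad(z\ge2).
\end{equation}

\medskip\noindent\emph{Step 3: validity.} For $i\le p-2$, let $\zeta_i$ be the vector supported on $\{i,i+1,i+2\}$ with entry $1$ in position $i+2$ and $Y^\top\zeta_i=0$. These vectors form a basis of $\ker Y^\top$. The matrix $R_0=\sum_i\zeta_i\zeta_i^\top$ is supported on the band $|i-i'|\le2$, and its diagonal is positive. It satisfies $R_0Y=0$, and $x^\top R_0x\ge\gamma|x|^2$ on $\ker Y^\top$ for some $\gamma>0$. For $\Lambda>0$, define
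\[
F(t)=\frac{\Lambda R_0}z+G(z),\qquad z=t+2 .
\]
Because the supports are disjoint, each entry has the form $m_{ij}/(a_{ij}+t)$, with $a_{ij}\in(1,3)$ and $m_{ii}>0$.

Write $x\in\R^p$ as $x=Yu+x'$, with $u\in\R^2$ and $x'\in\ker Y^\top$. By \eqref{eq:GY},
\[
x^\top Fx=f\,(y^\top u)^2+2(g^\top x')(y^\top u)+x'^\top Fx'\ \ge\ \left(\frac{\Lambda\gamma}z-\|G\|-\frac{|g|^2}f\right)|x'|^2 .
\]
By \eqref{eq:small}, this is nonnegative for all $t\ge0$ once $\Lambda$ is large. We have obtained a valid exponential parameter $\psi$.

\medskip\noindent\emph{Step 4: the estimator.} Let $(V,U)^\top=Y^\top Z$ and $\tau=2+c$. Under $\psi_c$, the spectral density of this pair is $\pi^{-1}f(z)y(z)y(z)^\top$ with $z=\tau+\omega^2$. It vanishes on the vector $(z^2,-1)^\top$. Hence, for each test function $\phi$, almost surely
\begin{equation}\label{eq:UV}
U[\phi]-V[\phi^{(4)}]=\tau^2V[\phi]-2\tau V[\phi''].
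\end{equation}

Use two nonzero test functions $\phi_1,\phi_2$ with disjoint supports, and regard \eqref{eq:UV} as a linear system in the two unknowns $\tau^2$ and $\tau$. The functions $\phi_1,\phi_1'',\phi_2,\phi_2''$ are linearly independent, and $V$ has a positive spectral density. The matrix of the system thus has a nondegenerate Gaussian law, and it is almost surely invertible.

The spectral densities of $U$ and $V$ are both $O((1+\omega^2)^{10-2N})$. By Lemma~\ref{lem:riemann}(i), replacing the integrals by Riemann sums changes the system by $O_p(n^{10-2N})$. The solution of the discretized system therefore estimates $\tau$, and hence $c$, with error $O_p(n^{10-2N})=O_p(n^{22-2p})$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The impossibility of estimating the range, proved in \cite{V} for the separable model, extends to every bivariate Mat\'ern model with common smoothness in dimension $d\le3$. It fails with three components. In the exponential case, the best attainable exponent then grows by two per component, up to a bounded error.

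These results concern degenerate models, since for $d\le3$ the matrix $m$ must be singular. The rate $n^{2p-22}$ is obtained with a single unknown parameter, whereas Theorem~\ref{thm:clt} treats six unknown parameters. Both use exact observations on a regular grid.

Several questions remain. We have not determined $r(p)$ exactly for any $p\ge4$, and we have not optimized the constants $22$ and $59$. Theorem~\ref{thm:three} establishes orthogonality for every smoothness, but gives no rate. Finally, our estimators are not claimed to be efficient. It would be interesting to find the limit law of the maximum likelihood estimator in the family \eqref{eq:star}.

\section*{Appendix}

\noindent\textbf{\textit{Proof of Lemma~\ref{lem:low}.}}
If the lemma fails, there are measures $\mu_k$ on $T$ for which the left integral equals $1$ and the right integral tends to $0$. They are bounded in the Sobolev space $H^{-\gamma}(\R^d)$. A subsequence thus converges weakly to a distribution $\mu$ supported in $T$.

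Let $\chi\in C_c^\infty(\R^d)$ equal $1$ near $T$. Along the subsequence, $\hat\mu_k(\omega)=\langle\mu_k,\chi(s)e^{i\omega\cdot s}\rangle$ converges to $\hat\mu(\omega)$, boundedly on compact sets. Hence $\int_{|\omega|\le R}|\hat\mu|^2=1$, while $\hat\mu=0$ for $|\omega|>R$ by Fatou's lemma. This is impossible, because $\hat\mu$ is entire.\qed

\bigskip\noindent\textbf{\textit{Proof of Lemma~\ref{lem:nec}.}}
Take a nonzero smooth function $\phi$ supported in the interior of $T$. With $\Delta$ the Laplacian, put
\[
X_\xi=\int Z(s)^\top x(-\Delta)\left[\phi(s)e^{-i\xi\cdot s}\right]ds,\qquad\xi\in\R^d .
\]
Let $g=x^\top Fx$. Up to the constant factor in the spectral density,
\[
\mathbb E_\psi X_\xi\overline{X_{\xi'}}=\int\hat\phi(\omega-\xi)\overline{\hat\phi(\omega-\xi')}\,g(|\omega|^2)\,d\omega .
\]
The function $g$ is continuous and asymptotic to a positive multiple of a power of $t$, and $\hat\phi$ decreases rapidly. By dominated convergence, $\mathbb E_\psi|X_\xi|^2\sim\|\hat\phi\|_2^2\,g(|\xi|^2)$ as $|\xi|\to\infty$. The same holds under $\tilde\psi$ with $x^\top\tilde Fx$ in place of $g$. This function is not identically zero, by equivalence.

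For fixed $\xi'$, the covariance above decays faster than any power of $|\xi|$. The normalized variables $X_\xi/(\mathbb E_\psi|X_\xi|^2)^{1/2}$ therefore tend weakly to zero in $L^2(P_\psi)$. The operator in the Feldman--H\'ajek theorem is compact, so $\mathbb E_{\tilde\psi}|X_\xi|^2/\mathbb E_\psi|X_\xi|^2\to1$.\qed

\bigskip\noindent\textbf{\textit{Proof of Lemma~\ref{lem:riemann}.}}
By Poisson summation, $n^{-1}\sum_k\phi(k/n)e^{i\omega k/n}=\sum_{l\in\mathbb Z}\hat\phi(\omega+2\pi nl)$. The term $l=0$ corresponds to the integral. Let $f$ be a spectral or cross-spectral density with $|f|\le C(1+\omega^2)^{-\kappa}$, and put
\[
A_{l,l'}=\int\hat\phi(x)\,\overline{\hat\chi(x+2\pi n(l'-l))}\,f(x-2\pi nl)\,dx .
\]
The covariance of two discretization errors is $\sum_{l,l'\ne0}A_{l,l'}$. The covariance of an error and an integral is $\sum_{l\ne0}A_{l,0}$.

The inequality $1+|y|\le(1+|x|)(1+|x+y|)$ and the rapid decay of $\hat\phi$ and $\hat\chi$ give
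\[
|A_{l,l'}|\le C(n|l|)^{-2\kappa}(1+n|l-l'|)^{-2}\qquad(l\ne0).
\]
Summing proves (i).

For (ii), take $\kappa=1$ and $f(\omega)=F_{ij}(\omega^2)/\pi$. The terms with $l\ne0$ and $l'\ne l$ have total size $O(n^{-4})$. By dominated convergence and Parseval's identity,
\[
n^2\sum_{l\ne0}A_{l,l}\longrightarrow\sum_{l\ne0}\frac{m_{ij}}{\pi(2\pi l)^2}\,2\pi\int\phi\chi=\frac{m_{ij}}6\int\phi\chi .
\]
Both limits follow.\qed

\bigskip\noindent\textbf{\textit{Proof of Lemma~\ref{lem:info}.}}
If $v^\top Fv\equiv0$ for some $v\ne0$, then $v^\top Z=0$ under every $\psi_c$, and one component can be deleted without loss of information. We may therefore assume that there is no such $v$. This reduction may lead to $p=1$, a case covered by Step 4. All constants below are uniform in $c\in J$.

\medskip\noindent\emph{Step 1: orders of smoothness.} For $v\ne0$, the rational function $v^\top Fv$ is of exact order $t^{-1-k}$ at infinity, for some integer $k\ge0$. Since $F\succeq0$, the sets
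\[
E_k=\{v\in\R^p:v^\top Fv=O(t^{-1-k})\}
\]
are nested subspaces, and $E_1=\ker m$. Choose a basis $v_1,\dots,v_p$, with orders $k_1\le\dots\le k_p$, such that each $E_k$ is spanned by the $v_i$ with $k_i\ge k$. We claim that, for $p\ge2$,
\begin{equation}\label{eq:order}
k_{p-1}\le2p-4 .
\end{equation}
It suffices to show that $\dim E_{2p-3}\le1$. For $v\in E_{2p-3}$, the Cauchy--Schwarz inequality gives
\[
|(Fv)_i|\le(F_{ii}\,v^\top Fv)^{1/2}=O(t^{1/2-p}).
\]
But $(Fv)_i$ is a polynomial divided by $\prod_{j=1}^p(a_{ij}+t)$, so this polynomial is constant.

If $E_{2p-3}\ne\{0\}$, choose $i$ for which the constant is nonzero for some $v\in E_{2p-3}$. The function $(Fv)_i=\sum_jm_{ij}v_j/(a_{ij}+t)$ has only simple poles. Hence $a_{i1},\dots,a_{ip}$ are distinct and $m_{i1},\dots,m_{ip}$ are all nonzero. The map $v\mapsto(Fv)_i$ is then injective, and it sends $E_{2p-3}$ into a space of dimension one. This proves \eqref{eq:order}.

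\medskip\noindent\emph{Step 2: a lower bound on the covariance matrix.} Let $V_i=v_i^\top Z$ and $G=[v_i^\top Fv_j]$. Let $\Sigma$ be the covariance matrix of the observations of $V$ under $\psi_c$. The limits
\[
H_{ij}=\lim_{t\to\infty}t^{1+(k_i+k_j)/2}G_{ij}(t)
\]
exist, by rationality and the Cauchy--Schwarz inequality, and $H\succeq0$. By the choice of the basis, the diagonal block of $H$ indexed by $\{i:k_i=k\}$ is positive definite for each order $k$.

The sampled sequence has spectral density
\[
f_n(\lambda)=\frac n\pi\sum_{l\in\mathbb Z}G(c+n^2x_l^2),\qquad x_l=\lambda+2\pi l,\quad|\lambda|\le\pi .
\]
Put $L_n=\diag(n^{k_i+1/2})$ and $D_l=\diag(x_l^{-1-k_i})$. Keeping only the terms $1\le l\le p$, we obtain, uniformly in $\lambda$,
\[
L_nf_n(\lambda)L_n\succeq\frac1\pi\sum_{l=1}^pD_lHD_l+o(1).
\]
The sum on the right is positive definite. Indeed, let $z$ be in its kernel, and let $z^{(k)}$ be the part of $z$ on the indices of order $k$. Then $\sum_kx_l^{-1-k}Hz^{(k)}=0$ for $l=1,\dots,p$. A nontrivial combination of at most $p$ powers has fewer than $p$ positive zeros. So $Hz^{(k)}=0$ for each $k$, whence $z=0$.

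By compactness in $\lambda$, it follows that for large $n$ the matrix $\Sigma$ is invertible and
\begin{equation}\label{eq:inv}
\Sigma^{-1}\preceq C\,L_n^2\otimes I_{n+1}.
\end{equation}

\medskip\noindent\emph{Step 3: the information.} The matrix $G(u^{-2})$ extends to a real analytic, positive semidefinite function of $u\in\R$. By Rellich's theorem \cite[Ch.~II, \S6]{Kato}, its eigenvalues and an orthonormal basis of eigenvectors can be chosen real analytic. A nonnegative analytic function on $\R$ has an analytic square root. Hence $G=BB^\top$, where $B$ is a real analytic function of $u=t^{-1/2}$, including at $u=0$.

The derivative in $t$ is $B'=-\frac12u^3\partial_uB$, so $B'=O(t^{-3/2})$ on $[\min J,\infty)$. The last row $B_p$ satisfies $|B_p|^2=G_{pp}\asymp t^{-1-k_p}$ for large $t$. By analyticity at $u=0$, it also satisfies $|B_p'|\le C|B_p|$ for large $t$.

Realize $V$ and a second stationary process $\dot V$ by filtering the same white noise, with transfer functions $\pi^{-1/2}B(c+\omega^2)$ and $\pi^{-1/2}B'(c+\omega^2)$. Let $\Gamma$ be the covariance matrix of $\dot V$ on the grid, and let $K$ be the cross-covariance matrix of $\dot V$ with $V$. Then $\partial_c\Sigma=K+K^\top$ and $K\Sigma^{-1}K^\top\preceq\Gamma$. In the Frobenius norm,
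\[
I_n(c)=\tfrac12\left\|\Sigma^{-1/2}(K+K^\top)\Sigma^{-1/2}\right\|^2\le2\left\|\Sigma^{-1/2}K\Sigma^{-1/2}\right\|^2\le2\tr(\Sigma^{-1}\Gamma).
\]

Let $\mu=(\mu_1,\dots,\mu_p)$ be real weights on the grid, and write $\mu(V)=\sum_i\mu_i(V_i)$. The bounds on $B_p$ control the high frequencies, and Lemma~\ref{lem:low} controls the low ones. Together they give
\[
\var\mu_p(\dot V_p)\le C\var\mu_p(V_p)\le2C\var\mu(V)+2C\var\sum_{i<p}\mu_i(V_i).
\]
It follows that $\Gamma\preceq C(\Sigma+\Gamma_1)$, where $\Gamma_1$ is the sum of the covariance matrices of $(V_1,\dots,V_{p-1},0)$ and of $(\dot V_1,\dots,\dot V_{p-1},0)$ on the grid. This matrix has trace $O(n)$ and does not involve the last component. By \eqref{eq:inv},
\[
I_n(c)\le C\left(n+n^{2k_{p-1}+2}\right).
\]
With \eqref{eq:order}, this gives $I_n\le Cn^{4p-6}$. If $p=3$ and $m$ has rank at least two, then $\dim E_1\le1$. In that case $k_2=0$ and $I_n\le Cn^2$.

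\medskip\noindent\emph{Step 4: the case where $m$ has rank one.} Multiply the components by constants so that all $m_{ij}=1$. If the coordinates of $v$ sum to zero, then $0\le t^2v^\top Fv\to-v^\top av$. Thus $a$ is conditionally negative definite. By Schoenberg's theorem \cite[Ch.~3, Theorem~2.2]{BCR}, $[e^{-sa_{ij}}]\succeq0$ for all $s>0$. For every $v\ne0$, the function
\[
v^\top F(t)v=\int_0^\infty e^{-st}\,v^\top[e^{-sa_{ij}}]v\,ds
\]
is therefore positive, decreasing and log-convex. Its logarithmic derivative is largest in absolute value at $t=0$, where it is bounded uniformly in $v$. Hence $0\preceq-F'(t)\preceq CF(t)$ for all $t\ge0$. This gives $0\preceq-\partial_c\Sigma\preceq C\Sigma$, and so $I_n(c)\le Cn$.\qed

\end{document}
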